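# Learning Context-Free Languages From Complete Samples With a Square-Root Number of Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

A deterministic algorithm is given that predicts the examples of any context-free language, without membership queries and in time polynomial in the data seen so far. Over a fixed alphabet, if the language has a grammar of size $n$ and contains $P$ words of length $m$, the algorithm errs on at most $\mathrm{poly}(n,m)\sqrt P$ words of that length, in any order of presentation. Under the noisy XOR conjecture the exponent $1/2$ is optimal, even for deterministic automata and for lexicographic samples in which a vanishing fraction of the words has been displaced. For exactly lexicographic samples of size $N$, a bound $\mathrm{poly}(n)N^{o(1)}$ is shown to be unattainable in polynomial time, already for nondeterministic automata, if local pseudorandom generators of polynomial stretch exist.

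## 1 Introduction.

Porat and Feldman [18] showed that a regular language can be learned from a lexicographically ordered complete sample, in time polynomial in the data seen. Sempere and García [19] achieved this with deterministic finite automata (DFAs) as hypotheses. In this order, polynomially many mistakes suffice [5, 12]. Kosoy [15] has recently obtained related bounds for compressible sequences.

We ask what can be achieved for all context-free languages with the same allowance of time. Memorizing the data costs one mistake per positive example. Voting among all grammars of size $n$ makes few mistakes, but takes time exponential in $n$. Algorithms based on substitution, such as [6], cover only subclasses. The classical hardness results [3, 14] do not settle the question, because time polynomial in a complete sample is exponential in the length of the words.

We prove three results, with bounds that are uniform in the size of the target.

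- For every context-free language, the number of mistakes can be reduced to the square root of the number of positive words, up to a factor polynomial in the grammar size and the word length (Theorems 2 and 3). The grammar may be ambiguous, and its size need not be known.
- Under the noisy XOR conjecture, the exponent $1/2$ is optimal for samples ordered by length, even for DFAs (Theorem 4). On such samples, DFAs and context-free grammars therefore have the same exponent.
- If local pseudorandom generators of polynomial stretch exist, the polynomial mistake bound for the lexicographic order does not extend to nondeterministic automata (NFAs). For two-way DFAs, no exponent below $1$ is possible (Theorem 5).

We do not determine the best exponent for the exact lexicographic order. Also, our algorithm is a predictor: its hypotheses are finite languages, and it does not recover the grammar.

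The closest earlier work is on online matrix prediction [10]. Applied to a parse tree cut at one edge, it leads to the exponent $2/3$ in the number of all words of a given length. More cuts bring the exponent towards $1/2$, at the price of an ever larger power of $n$. We cut the tree at one node instead, which gives a tensor of order three. To handle it we use the Cauchy–Schwarz pairing from the refutation of random formulas and from tensor completion [4, 7], and we treat frequent pairs separately, as in semirandom refutation [1]. Those arguments work on a fixed set of entries with random signs. Here the entries are chosen adaptively by an adversary, and the required spectral bounds are enforced by the predictions themselves, through a matrix potential of the kind used in [9].

Part 2 gives the definitions. Part 3 describes the algorithm and bounds its mistakes. Part 4 analyzes its time and space, and part 5 proves the lower bounds.

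## 2 Basic concepts and notation.

For standard notions see [11]. The alphabet $\Sigma$ has $k\ge2$ letters, and $L_m=L\cap\Sigma^m$.

**Definition 1.** Grammars are in Chomsky normal form, and the *size* of a grammar is its number of rules. Conversion to this form increases the size of a grammar only polynomially.

**Definition 2.** An *example* of $L$ is a pair $(x,e)$, with $e=+1$ if $x\in L$ and $e=-1$ otherwise. A *presentation* is any sequence of examples. It is *length-ordered* if it lists every word once, shorter words first. It is *lexicographic* if, in addition, words of equal length appear alphabetically.

**Definition 3.** A *learner* sees each word, predicts its label, and is then told the label. A wrong prediction is a *mistake*. The learner is *efficient* if its time per example is polynomial in the total length of the examples so far.

In the next two definitions, fix $m\ge2$ and put
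$$Q=k^m,\qquad \Lambda=9\ln Q .$$
A *scale* is a power of two in $[1,Q^2]$.

**Definition 4.** Integers $0\le i<j<l\le m$ divide the positions of a word into three sets: $(i,j]$, $(j,l]$ and the rest, which may be empty. A *split* consists of three such sets, listed in any order. There are at most $m^3$ splits. Under a split, a word of length $m$ is a triple $(a,b,c)$ of *parts*. A *box* is a set of words that has the form $A\times B\times C$ under some split.

**Definition 5.** A *signed graph* $\Gamma$ is a bipartite multigraph with an ordered list of at most $Q^2/2$ edges, each with a sign $\pm1$. For a set $U$ of vertices, $w(U)$ is the sum of the signs of the edges with both ends in $U$.

Given a scale $D$, replace each vertex by copies. Attach its first $D$ edges to the first copy, the next $D$ to the second, and so on. At most $Q^2$ copies are used. Let $M$ be the signed adjacency matrix of these copies and $\Delta$ their diagonal degree matrix, both padded with zeros to order $Q^2$. Define
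$$\varphi(\Gamma,D)=\operatorname{tr}\exp\Big(\lambda M-\frac{\lambda^2}{2}\Delta\Big),\qquad \lambda=\sqrt{\Lambda/D}.$$

We use one result of matrix analysis. For real symmetric matrices $Y$ and $X$,
$$\tfrac12\operatorname{tr}e^{Y+X-X^2/2}+\tfrac12\operatorname{tr}e^{Y-X-X^2/2}\le\operatorname{tr}e^{Y}.\tag{1}$$
Indeed, Lieb's theorem states that $Z\mapsto\operatorname{tr}\exp(Y'+\log Z)$ is concave on positive definite matrices, for every symmetric $Y'$ (see [20]). So the left side is at most $\operatorname{tr}\exp(Y-X^2/2+\log\cosh X)$, and $\log\cosh X\preceq X^2/2$.

## 3 Algorithm and properties.

For each length $m$, the algorithm stores the list $W_m$ of examples on which it has erred. From this list it builds several signed graphs. It chooses its predictions so that these graphs never contain a small set of vertices of large weight $w$. A context-free language is covered by few boxes, and many mistakes inside one box would produce such a set.

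```
Initially all the lists and the hypothesis H are empty.
Input  : the lists, H, and an example (x,e) with |x| = m.
Output : the updated lists and hypothesis.
Method :
    predict +1 if x is in H, and -1 otherwise;
    if the prediction differs from e then
        W_m := addword(W_m, (x,e));
        replace the words of length m in H by conjecture(W_m);
    endif
```
*Figure 1: The learning algorithm.*

For $m\le1$, the conjecture is just the set of stored positive words. Now fix $m\ge2$ and write $W=W_m=((x_1,e_1),\dots,(x_T,e_T))$. The operations are as follows.

***addword*$(W,(x,e))$.**

This operation appends the example to $W$. It also updates three signed graphs $\Gamma_1,\Gamma_2,\Gamma_3$ for each split and each pair of scales $g,h$. Let $x=(a,b,c)$ under the split. The first applicable case is used.

- *Type 1.* At least $g$ earlier words of $W$ have the parts $a$ and $c$. Add to $\Gamma_1$ an edge of sign $e$ from the left vertex $(a,c)$ to the right vertex $b$.
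- *Type 2.* At least $g$ earlier words of $W$ have the parts $b$ and $c$. Add to $\Gamma_2$ an edge of sign $e$ from the left vertex $(b,c)$ to the right vertex $a$.
- *Type 3.* The remaining words are kept in *groups*. The members of a group have the same third part, pairwise different first parts, and pairwise different second parts. A group is *full* when it has $h$ members. Put $x$ in the first non-full group that can accept it, or else in a new group. For every earlier member $(a',b',c)$ of its group, with label $e'$, add to $\Gamma_3$ an edge of sign $ee'$ from the left vertex $(a,b')$ to the right vertex $(a',b)$.

In every case the new edges form a matching, and their endpoints do not depend on $e$.

***potential*$(W)$.**

This is the number
$$\Phi(W)=\exp\Big(-\sum_{t=1}^Te_t-\frac T2\Big)+\sum\varphi(\Gamma_i,D),$$
where the last sum runs over all splits, all scales $g,h,D$, and $i=1,2,3$. For a word $x$ not in $W$, let $\Phi^+(x)$ and $\Phi^-(x)$ be the potentials after appending $(x,+1)$ and $(x,-1)$, respectively.

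***conjecture*$(W)$.**

Call a word a *hybrid* if, under some split, each of its three parts equals the corresponding part of some word of $W$. For every hybrid $x$ not in $W$, compute $\Phi^+(x)-\Phi^-(x)$ with absolute error at most $1$. Return the hybrids for which the computed value is positive, together with the positive words of $W$.

Stored words are always classified correctly. Hence the words of $W$ are distinct, $T\le Q$, and every graph has at most $Q^2/2$ edges. Let $T_+$ be the number of positive examples in $W$.

**Theorem 1.** *On every presentation of every language, $\Phi(W)\le e^\Lambda$ at all times. In particular,*
$$T\le4T_++2\Lambda.\tag{2}$$

**Proof.** There are at most $2Q$ scales, and $2m\le Q$. So the last sum in $\Phi$ has at most $3m^3(2Q)^3\le3Q^6$ terms, and initially $\Phi\le1+3Q^8$.

Let $x$ be a word not in $W$. Appending $(x,e)$ changes each matrix $M$ to $M+eX$, where $X$ is the signed adjacency matrix of a matching and does not depend on $e$. Because it is a matching, $\Delta$ changes to $\Delta+X^2$. Apply (1) with $\lambda X$ to each term $\varphi$, and its scalar case to the first term of $\Phi$. This gives
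$$\Phi^+(x)+\Phi^-(x)\le2\Phi(W).\tag{3}$$

Suppose that the algorithm errs on $(x,e)$. We claim that $\Phi^{e}(x)\le\Phi^{-e}(x)+1$. There are two cases.

- *$x$ is a hybrid.* The claim is immediate from the definition of *conjecture*.
- *$x$ is not a hybrid.* Then $e=+1$, and under every split some part of $x$ is new. For type 1 this part is $b$, and for type 2 it is $a$. For type 3, either $c$ is new and no edge is added, or $a$ is new and all left endpoints are new, or $b$ is new and all right endpoints are new. Thus each added edge has a previously isolated endpoint. Changing the sign of one such coordinate per edge conjugates $M+X$ into $M-X$ and fixes the degree matrix. So every term $\varphi$ is the same for both labels, while the first term of $\Phi$ is smaller for $e=+1$.

By the claim and (3), a mistake increases $\Phi$ by at most $1/2$. Since $Q\ge4$, we always have $\Phi\le1+3Q^8+Q/2\le Q^9=e^\Lambda$. The first term of $\Phi$ equals $\exp(T/2-2T_+)$, which gives (2). ∎

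The mistake bound needs two lemmas.

**Lemma 1.** *If one of the graphs has $E$ edges, then every set $U$ of its vertices satisfies $w(U)\le3\sqrt{\Lambda|U|E}$.*

**Proof.** This is trivial if $U$ is empty or $E\le|U|$. Otherwise take the scale $D$ with $E/|U|<D\le2E/|U|$. By Theorem 1, $\lambda M-\lambda^2\Delta/2\preceq\Lambda I$. Since $\Delta\preceq DI$, it follows that $M\preceq\frac32\sqrt{\Lambda D}\,I$.

Let $v$ be the indicator vector of the copies used by the vertices of $U$. Then $v^{\mathsf T}Mv=2w(U)$ and $\|v\|^2\le|U|+2E/D$. Therefore
$$w(U)\le\tfrac34\sqrt{\Lambda D}\,\Big(|U|+\frac{2E}D\Big)\le\tfrac34(\sqrt2+2)\sqrt{\Lambda|U|E}.\qquad∎$$

**Lemma 2.** *Let $L$ have a grammar of size $n$, and let $P=|L_m|>n^2$. Then $L_m$ is a union of at most $nm^3$ nonempty boxes $A\times B\times C$ with*
$$|A||B||C|\le P,\qquad |A|,|B|\le\sqrt P,\qquad |C|\le P^{1/3}.$$

**Proof.** Consider a nonterminal $X$ placed on the interval $(i,l]$. Its *yields* are all the words of length $l-i$ that it derives. Its *contexts* are all the pairs of words $(u,v)$ with $|u|=i$ and $|v|=m-l$ such that the start symbol derives $uXv$. The number of yields times the number of contexts is at most $P$.

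A rule $X\to YZ$ and integers $i<j<l$ determine a box contained in $L_m$. Its sides are the contexts of $X$ on $(i,l]$, the yields of $Y$ on $(i,j]$, and the yields of $Z$ on $(j,l]$. There are at most $nm^3$ such boxes.

Take a parse tree of a word $x\in L_m$. Call a node *large* if its nonterminal has more than $\sqrt P$ yields on its interval. The root is large. A node covering one letter is not, because it has at most $n<\sqrt P$ yields. A deepest large node therefore has two children, neither of them large, and it has fewer than $\sqrt P$ contexts. Its box contains $x$, and all three sides have size at most $\sqrt P$. Order the split so that $C$ is the smallest side. ∎

**Theorem 2.** *Let $L$ have a grammar of size $n$, and let $m\ge1$. On every presentation of $L$, the number of mistakes of the algorithm on words of length $m$ is*
$$O\big(n^3m^{10}\log k\cdot\sqrt{|L_m|}\big),$$
*with an absolute implied constant.*

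**Proof.** Put $P=|L_m|$. If $P=0$, no mistake is made. If $m=1$, there are at most $P\le n$ mistakes. So assume that $P\ge1$ and $m\ge2$, and put $s=nm^3$. We show that $T=O(s^3\Lambda\sqrt P)$.

If $s>P^{1/6}$, this follows from (2), since $T_+\le P\le s^3\sqrt P$. Assume then that $s\le P^{1/6}$, so that Lemma 2 applies. Let $g$ be the least power of two with $g\ge(48s)^2\Lambda$. Then
$$gP^{1/3}=O(s\Lambda\sqrt P),\qquad \sqrt{\Lambda gP}=O(s\Lambda\sqrt P).\tag{4}$$
If $T\le gP^{1/3}$ we are done, so assume that $T>gP^{1/3}$. In particular, $g$ is a scale.

Fix a box $A\times B\times C$ from Lemma 2, together with its split. Take the scale $h$ with
$$\frac T{g|C|}\le h<\frac{2T}{g|C|}.$$
Let $t_i$ be the number of stored words of type $i$ in the box. All these words have label $+1$.

*Types 1 and 2.* In $\Gamma_1$, let $U$ consist of the right vertices in $B$ and the non-isolated left vertices in $A\times C$. Each non-isolated left vertex is shared by more than $g$ stored words, so $|U|\le T/g+\sqrt P$. The graph has at most $T$ edges, and $w(U)=t_1$. The same holds for $\Gamma_2$ with $A$ and $B$ exchanged. By Lemma 1,
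$$t_1+t_2\le6\sqrt{\Lambda T\big(T/g+\sqrt P\big)}\le\frac T{8s}+6\sqrt{\Lambda T\sqrt P}.\tag{5}$$

*Type 3.* A word $(a,b,c)$ of this type shares $(a,c)$ or $(b,c)$ with at most $2g-2$ earlier words. It opens a new group only if every non-full group with third part $c$ contains one of them. So for each $c$ there are never more than $2g-1$ non-full groups. Hence the number of groups with third part in $C$ is at most
$$2g|C|+T/h\le3g|C|.$$

For any group $Z$, whatever its third part, let $\sigma_Z$ be the sum of the labels of its members with $a\in A$ and $b\in B$. Then $t_3$ is the sum of $\sigma_Z$ over the groups with third part in $C$. By the Cauchy–Schwarz inequality,
$$t_3^2\le3g|C|\sum_{\text{all }Z}\sigma_Z^2 .$$

In $\Gamma_3$, let $U$ consist of the left and right vertices in $A\times B$. Two members of a group both contribute to $\sigma_Z$ exactly when the edge created for them has both ends in $U$. Expanding the squares gives
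$$\sum_Z\sigma_Z^2\le T+2w(U).$$
Here $|U|=2|A||B|$, and $\Gamma_3$ has at most $Th/2\le T^2/(g|C|)$ edges. By Lemma 1 and (4),
$$t_3^2\le3g|C|\,T+18\,T\sqrt{2\Lambda g|A||B||C|}=O\big(Ts\Lambda\sqrt P\big).\tag{6}$$

Every positive stored word lies in one of at most $s$ boxes. Adding (5) and (6) over the boxes gives
$$T_+\le\frac T8+O\Big(s\sqrt{Ts\Lambda\sqrt P}\Big).$$
Substituting in (2),
$$\frac T2\le2\Lambda+O\Big(\sqrt{T\,s^3\Lambda\sqrt P}\Big),$$
and so $T=O(s^3\Lambda\sqrt P)$. ∎

In the lexicographic order, the bound depends only on the positive examples already seen, and the negative examples need not be read at all.

**Theorem 3.** *Let $L$ have a grammar of size $n$.*

*(a) If an initial part of the lexicographic presentation of $L$ has words of length at most $m$ and contains $P$ positive examples, the algorithm makes at most $\mathrm{poly}(n,m,\log k)\sqrt P$ mistakes on it.*

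*(b) Suppose that only the words of $L$ are given, in lexicographic order. There is an algorithm that guesses each word from the preceding ones, in time polynomial in their total length. If the first $P$ words have length at most $m$, it guesses at most $\mathrm{poly}(n,m,\log k)\sqrt P$ of them wrongly.*

**Proof.** (a) We may assume that the last word $y$ has length $m$. The set $\{x\in L_m:x\le y\}$ is the intersection of $L$ with the language of a DFA with $O(m)$ states. So it has a grammar of size $O(nm^3)$ [11]. Apply Theorem 2 to this set for length $m$, and to $L$ for the smaller lengths, and add the bounds. The empty word causes a mistake only if it is positive.

(b) Guess the least word of $H$ after the last word received, if there is one. When the next word $z$ arrives, all the words in between are known to be negative. Repeatedly give the algorithm, as a negative example, the least word of its current hypothesis that lies after the last word processed and before $z$. Then give it $(z,+1)$.

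The skipped words would have been classified correctly, so this reproduces the run in (a). Each wrong guess causes at least one mistake in that run. Each negative example supplied is a mistake, so by (2) there are only polynomially many. Each is processed in polynomial time, by part 4.1. ∎

## 4 Complexity.

### 4.1 Time complexity.

Only a mistake changes the hypothesis. With $T$ stored words of length $m$, there are at most $m^3T^3$ hybrids, and $\Phi$ has $O(m^6\log^3k)$ terms.

Each graph has $O(T^2)$ edges. The padded coordinates contribute equally to $\Phi^+(x)$ and $\Phi^-(x)$, so only matrices of order $O(T^2)$ are needed. Their norms are polynomial in $T$ and $\Lambda$. Polynomially many terms of the exponential series, computed with polynomially many bits, therefore give the required accuracy.

An update thus takes time $\mathrm{poly}(T,m,\log k)$, and the algorithm is efficient. The hypothesis is an explicit finite set, which can be output as a DFA in polynomial time.

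### 4.2 Space complexity.

The graphs and the hypothesis can be recomputed from the lists. So only $O(Tm\log k)$ bits per length must be kept between examples, with $T$ bounded by Theorem 2. In a length-ordered presentation, only the list of the current length is needed. The temporary working space is polynomial in the size of that list.

## 5 Lower bounds.

In this part the alphabet is binary. Learners may be randomized, in which case mistakes are counted in expectation, and they may be told $n$. An NFA with $n$ states has a grammar of size $O(n^2)$, so the results on DFAs and NFAs apply to grammars too. In the reductions, the learner is stopped if it exceeds its time bound.

### 5.1 Length-ordered samples.

For $\tau\in\{0,1\}^q$ and $x\in[q]^d$, write $\tau[x]=\tau_{x_1}\oplus\dots\oplus\tau_{x_d}$. A *noisy parity* of $x$ is $\tau[x]$ flipped independently with probability $\eta$.

**Assumption A (noisy XOR).** Fix any even $d\ge4$ and any $\eta\in(0,1/2)$. Draw a uniform secret $\tau$ and $\lfloor q^{(d-1)/2}\rfloor$ independent uniform tuples. Given the tuples, polynomial-size circuits distinguish their noisy parities from uniform bits with advantage only $o(1)$.

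This is the usual conjecture on sparse noisy parities (see [2, 4]). Known polynomial-time algorithms need about $q^{d/2}$ tuples, and [16] proves matching lower bounds for sum-of-squares algorithms. The reduction below uses ciphertexts as examples, an idea of Kearns and Valiant [14].

**Theorem 4.** *Under Assumption A, for all $\alpha,\delta>0$, no efficient learner makes only $O(n^\alpha2^{(1/2-\delta)m})$ mistakes on the words of length $m$, for all $n$, $m$ and all length-ordered presentations of DFAs with at most $n$ states. This holds even if the presentation is lexicographic except that fewer than $2^{m/2}$ words are moved to the front of length $m$.*

**Proof.** Suppose that such a learner exists. Choose an even $d\ge4$ with $\delta(d+1)>2\alpha+2$, and put
$$\eta=4^{-(d+1)},\qquad q=2^t,\qquad m=(d+1)t,\qquad K=q^{d/2-1}.$$
Read a word of length $m$ as a tuple $x\in[q]^d$ followed by bits $c_1,\dots,c_t$. Given secrets $\tau^1,\dots,\tau^t$, let $L$ consist of the words of length $m$ for which more than half of the bits $c_j\oplus\tau^j[x]$ are $1$.

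A DFA for $L$ keeps $t$ running parities, its position, and the portion of the current entry of $x$ that it has read. It has $O(q^2)$ states. So the assumed mistake bound is $o(K)$.

Consider the following test on $K$ uniform tuples, each given with $t$ bits $\beta_1,\dots,\beta_t$.

1. Reject if two tuples coincide. This has probability at most $K^2/q^d=o(1)$.
2. For each tuple $x$, draw a fair bit $y$. Form the word with $c_j=\beta_j\oplus y$, and label it positive if $y=1$.
3. Present all the shorter words as negative, in lexicographic order, and then these $K$ examples. Accept if the learner errs on at most $K/4$ of the latter.

If the bits $\beta_j$ are uniform, the labels are independent of the words. The test then accepts with probability $o(1)$.

Suppose instead that each $\beta_j$ is a noisy parity under an independent secret $\tau^j$. A label disagrees with $L$ only if at least $t/2$ of its bits were flipped. This has probability at most $2^t\eta^{t/2}=q^{-d}$. So, with probability $1-o(1)$, the examples begin a presentation of $L$ of the stated kind. By Markov's inequality, the test accepts with probability $1-o(1)$.

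Now change the $t$ columns of bits from uniform to noisy parities, one column at a time. Some step raises the acceptance probability by at least $1/(2t)$. The other columns can be generated from the tuples. We therefore obtain a distinguisher with advantage $1/(2t)$ for $K$ tuples and a single secret.

Finally, divide the instance of Assumption A into $\lfloor\sqrt q\rfloor$ batches of $K$ tuples. Add to the bits of each batch the parities of a fresh uniform secret. The batches become independent instances, in both the noisy and the uniform case. Since $\sqrt q/t^2\to\infty$, a threshold on the number of accepted batches has advantage $1-o(1)$. This contradicts Assumption A. ∎

Since $|L_m|\le2^m$, and powers of $m$ can be absorbed by decreasing $\delta$, the exponent $1/2$ in Theorem 2 is optimal under Assumption A.

### 5.2 Lexicographic samples.

**Assumption B (local generators).** There are a constant $\kappa$ and maps $G:\{0,1\}^p\to\{0,1\}^{p^2}$, one for each $p$, in which every output bit depends on at most $\kappa$ input bits. Polynomial-size circuits distinguish $G(z)$, for uniform $z$, from a uniform string with advantage only $p^{-\omega(1)}$.

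Any generator of constant locality with output length $p^{1+\varepsilon}$, for a fixed $\varepsilon>0$, gives such a $G$ by composition; see [13] for this assumption. Daniely and Vardi [8] used local generators to prove hardness of learning from random examples. Here the whole complete sample must be simulated. We use the repetition of the input due to Pitt and Warmuth [17]. As in [3], nondeterminism is used to accept all malformed words.

**Theorem 5.** *Under Assumption B, the following hold for every integer $\alpha\ge1$. Mistakes are counted on the first $N$ examples of the lexicographic presentation, and bounds are required for all $n$ and $N$.*

*(a) There is $\gamma>0$ such that no efficient learner makes only $O(n^\alpha N^\gamma)$ mistakes on all NFAs with at most $n$ states.*

*(b) For every $\delta>0$, no efficient learner makes only $O(n^\alpha N^{1-\delta})$ mistakes on all two-way DFAs with at most $n$ states.*

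**Proof.** Let $p=2^t$. Index the outputs of $G$ by pairs $(v,u)\in[p]^2$, and write
$$G(z)_{v,u}=\pi_{v,u}\big(z_{\iota_1(v,u)},\dots,z_{\iota_\kappa(v,u)}\big),$$
where each $\pi_{v,u}$ is a Boolean function of $\kappa$ bits. For a uniform seed $z$, define tables $F_i:[p]^i\to\{0,1\}$ by
$$F_1(v)=z_v,\qquad F_{i+1}(v,u,\bar u)=G\big(F_i(\cdot,\bar u)\big)_{v,u}\quad(\bar u\in[p]^{i-1}).$$
If $F_i$ were uniform, $F_{i+1}$ would consist of $p^{i-1}$ independent outputs of $G$. Replacing these outputs one at a time shows that, for every constant $r$, polynomial-size circuits cannot distinguish $F_r$ from a uniform table.

Unfolding the recursion expresses $F_r(u_1,\dots,u_r)$ as a $\kappa$-ary formula with $\mu=\kappa^{r-1}$ branches. Along the branch $(j_1,\dots,j_{r-1})$, put
$$v_1=u_1,\qquad v_{i+1}=\iota_{j_i}(v_i,u_{i+1}).$$
The gates on this branch are the functions $\pi_{v_i,u_{i+1}}$, and its leaf is $z_{v_r}$.

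One pass over the $rt$ bits of $u=u_1\cdots u_r$ finds these gates and this leaf. It needs only $v_i$, the portion of $u_{i+1}$ already read, and a constant amount of further information. The results of all the branches also take constant space. Thus $\mu$ passes compute $F_r(u)$ with $O(p^2)$ states.

(a) Take $r=2\alpha+2$, $\gamma=1/(\mu r)$ and $m=\mu rt$. For a table $f:[p]^r\to\{0,1\}$, let
$$L(f)=\{0,1\}^m\setminus\{u^\mu:f(u)=0\}.$$
By making one pass on each of $\mu$ consecutive blocks, a DFA with $O(p^2)$ states accepts only words of length $m$, and accepts $u^\mu$ exactly when $F_r(u)=1$. An NFA with $O(m^2)$ states accepts the words of length $m$ that are not of the form $u^\mu$, by guessing two positions at distance $rt$ that carry different bits. The union of these automata accepts $L(F_r)$ and has $n=O(p^2)$ states.

The sample up to length $m$ has $N<2p^{\mu r}$ examples, so it can be written down from $f$ in time polynomial in $p$. Run the learner on it, and accept if it errs on at most $p^r/4$ of the words $u^\mu$.

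If $f=F_r$, the assumed bound is $O(p^{2\alpha+1})=o(p^r)$, so the test accepts with probability $1-o(1)$. If $f$ is uniform, each of these $p^r$ labels is a fair bit independent of everything before it, so the test accepts with probability $o(1)$. This contradicts the pseudorandomness of $F_r$.

(b) Take $r>2\alpha/\delta$. A two-way DFA makes the $\mu$ passes on the word $u$ itself. So it accepts $\{u\in\{0,1\}^{rt}:F_r(u)=1\}$ with $O(p^2)$ states. The sample up to length $rt$ has $N<2p^r$ examples, and the assumed bound is $O(p^{2\alpha+r(1-\delta)})=o(p^r)$. The same test, applied to the words $u$, gives a contradiction. ∎
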